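# Approximating 0-1 Integer Programs with Unknown Knapsack Constraints: The Role of the Known Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 0-1 integer programs with knapsack constraints that are accessible only through membership oracles. In the model of Messana, Chen, Lodi and Ceselli, an oracle accepts only points allowed by the known constraints. We ask which known constraints permit a good solution to be found with polynomially many oracle calls. For arbitrary packing constraints, we show that $n^{O(1/\epsilon^2)}$ calls yield a feasible $(1-\epsilon)$-approximate solution. The exponent is optimal up to a polylogarithmic factor in $1/\epsilon$, already for unit values and pairwise conflicts. The previous lower bound was $\Omega(n^{1/\epsilon})$. For precedence constraints, every constant ratio requires $\exp(n^{\Omega(1)})$ calls. These results lead to a dichotomy for one unknown constraint: every finite family of Boolean constraint types, with variable fixings allowed, either admits an approximation scheme or does not even admit ratio $n^{-\delta}$, for some $\delta>0$, with polynomially many calls.

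**Keywords:** Oracle-based optimization · Query complexity · Knapsack constraints.

## 1 Introduction

An optimization model is often only partly available. Logical rules, such as incompatibilities and prerequisites, are easy to write down. The consumption of a resource may be observable only by trying a solution and seeing whether it fits. Messana, Chen, Lodi and Ceselli [15] formalize this situation as

$$
\max\Big\{z(x):=\sum_{i=1}^m v_i\cdot x_i\ \Big|\ \bar w_i\cdot x_i\le 1\ \ (i=1,\dots,m),\quad x\in X\subseteq\{0,1\}^{m\times n}\Big\}. \tag{1}
$$

The set $X$ and the values $v_i$ are known, while the weights $\bar w_i\in[0,1]^n$ are hidden. Let $X_i$ be the projection of $X$ on the $i$-th block of variables. The $i$-th oracle takes a point of $X_i$ and labels it feasible or infeasible for the $i$-th constraint.

We assume that $n\ge2$, that the values are non-negative and that (1) is feasible, with optimal value $\mathrm{OPT}$. A solution is *$\alpha$-approximate* if it is feasible and has value at least $\alpha\cdot\mathrm{OPT}$. We count oracle calls and do not restrict running time. A randomized algorithm must succeed with probability at least $2/3$ for every choice of weights. We identify 0-1 vectors with subsets of $[n]=\{1,\dots,n\}$ and write $w(S)=\sum_{j\in S}w_j$.

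The set $X$ has two roles in this model: it restricts the solutions, and it restricts the experiments from which the weights can be learned. This suggests the following question.

> *For which kinds of known constraints can Problem (1) be approximated with polynomially many oracle calls, and how many calls are needed?*

We first consider *packing constraints*, meaning that $X$ is down-closed: if $x\in X$ and $x'\le x$ is binary, then $x'\in X$. We give an algorithm that finds a $(1-\epsilon)$-approximate solution with $n^{O(1/\epsilon^2)}+O(mn^3)$ calls to each oracle, with no assumption on the precision of the weights (Theorem 2). The lower bound of [15] might suggest that the right exponent is $1/\epsilon$. We show that it is $1/\epsilon^2$, up to logarithmic factors (Theorem 1).

We then show that precedence constraints rule out every constant ratio with polynomially many calls (Theorem 3). Finally, for $m=1$, we classify all finite families of Boolean constraints. Up to fixing and duplicating variables, packing constraints are the only approximable ones (Theorem 4).

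Section 2 discusses earlier work and states the lower bound for packing constraints. Section 3 presents the algorithm. Section 4 treats the other kinds of known constraints and the test problems of [15], and Section 5 concludes. All proofs are in Appendix A.

## 2 Background and Literature Review

Our results draw on optimization with hidden data and on query learning.

### 2.1 Knapsack Problems with Hidden Data

Several models hide part of a knapsack instance. Disser et al. [7] hide the capacity and leave the weights known. Schlöter [18] considers uncertain values that can be queried one at a time. Barat et al. [3] recover the objective of a fractional knapsack problem from comparisons between optimal solutions. In these models the item weights are available to the algorithm.

The closest work is [15]. It proposes a framework for Problem (1) that alternates linear separation, sampling and surrogate optimization. The framework converges finitely, and its efficiency is assessed by experiments. The same paper proves that a deterministic algorithm needs $\Omega(n^{1/\epsilon})$ calls for ratio $1-\epsilon$, using instances with $X=\{0,1\}^n$, and asks whether this can be matched or improved. We know of no earlier study of how the complexity depends on $X$. Our first result shows that pairwise conflicts already raise the exponent almost to its square.

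**Theorem 1.** *There are constants $c_0,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0)$ and every $n\ge n_0(\epsilon)$, there is a graph on $n$ vertices such that, when $m=1$, all values equal $1$ and $X$ is the family of its stable sets, every randomized algorithm for finding a $(1-\epsilon)$-approximate solution needs at least*
$$n^{\,c_0\,\epsilon^{-2}/\log^7(1/\epsilon)}$$
*oracle calls.*

As in [15], we hide a set whose items are lighter than usual by a fraction of about $\epsilon$. The obstacle is that $1/\epsilon$ such items save enough weight to change a label. We therefore adjust the weights of the other items so that the savings cancel on almost every stable set.

The graph is a consistency graph of partial assignments, as in Feige et al. [9]. The adjustment combines Richardson extrapolation with the orthogonal decomposition of functions on product spaces (see [8]).

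### 2.2 Learning Halfspaces from Queries

Threshold functions with weights in $\{0,\dots,t\}$ can be learned exactly with $n^{O(t)}$ membership queries, and this order of the exponent is necessary [1,2]. The algorithm of Abasi et al. [1] examines small exchanges near the boundary of the halfspace, and our analysis uses such exchanges too. However, their queries range over the whole cube and their weights are small integers. Neither assumption holds in Problem (1).

The general plan of our algorithm is standard. Hegedüs [10] and Hellerstein et al. [11] turn small certificates into query algorithms by repeatedly testing a central hypothesis. Maass and Turán [13] learn halfspaces by cutting planes in weight space. Our contribution is a small certificate of near-optimality that lies inside an arbitrary down-closed set. It uses the enumeration of a few important items, as in Sahni [16], and the idea of replacing a polyhedron by its sparse valid inequalities, studied by Dey et al. [6].

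## 3 Optimization with Sparse Certificates

Throughout this section $X$ is down-closed, and hence so is every $X_i$. We keep the separation, sampling and optimization steps of [15], and choose the first two so that the number of calls can be bounded.

### 3.1 Sampling Strategy

Fix a down-closed family $\mathcal X\subseteq 2^{[n]}$, surrogate weights $u\in\mathbb R^n_{\ge0}$ and an integer $k\ge1$. A vector $w$ *agrees with $u$* on a set $S$ if $w(S)\le1$ holds exactly when $u(S)\le 1$. Let $V(u)$ be the set of non-negative vectors that agree with $u$ on all of $\mathcal X$. This is the version space that we would reach by labeling everything, if $u$ were correct. Put

$$a=25k,\qquad d=5a,\qquad t=4kd+2d=O(k^2).$$

For disjoint $G,A\subseteq[n]$ with $|G|=t-d$ and $|A|=a$, consider the following linear inequality in $w$:

$$
\big(1-u(G)\big)\,w(A)\ >\ \Big(1-\frac1{5k}\Big)\,u(A)\,\big(1-w(G)\big). \tag{2}
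$$

It says that, once $G$ is packed, the share of the remaining capacity taken by $A$ is not much smaller under $w$ than under $u$.

We use Helly's theorem [14]: if finitely many convex sets in $\mathbb R^n$ have no common point, then some $n+1$ or fewer of them have none. Suppose that (2) is valid on $V(u)$. Apply the theorem to the halfspaces $\{w: w\text{ agrees with }u\text{ on }S\}$, for $S\in\mathcal X$, together with $\{w\ge0:\text{(2) fails}\}$. We obtain at most $n+1$ members of $\mathcal X$ such that every $w\ge0$ agreeing with $u$ on them satisfies (2). We call them a *certificate* of (2).

The *test set* $T(\mathcal X,u)$ consists of

1. all members of $\mathcal X$ with at most $t$ elements;
2. one certificate for each inequality (2) that is valid on $V(u)$.

It is computed without oracle calls and has at most $(n+2)(n+1)^t$ members.

**Proposition 1.** *Suppose that $w\ge0$ agrees with $u$ on $T(\mathcal X,u)$. Then, for every $v\ge0$ and every $H\in\mathcal X$ with $w(H)\le1$, there is $S\subseteq H$ with $u(S)\le1$ and $v(S)\ge(1-1/k)\,v(H)$.*

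Thus a surrogate that passes the test loses little value. It may still accept infeasible solutions, so we also query its optimal solution.

### 3.2 Linear Separation and the Resulting Algorithm

Every finite non-empty set $C\subseteq\mathbb R^n$ has a *centerpoint*: a point $u\in\operatorname{conv}(C)$ such that every closed halfspace containing $u$ contains at least $|C|/(n+1)$ points of $C$ [14]. We use centerpoints as surrogate weights.

**Algorithm 1.** *Input:* a down-closed set $X$, values $v_i$ and $\epsilon\in(0,1)$.

1. Set $k=\lceil1/\epsilon\rceil$. For each $i$, let $C_i\subseteq\mathbb R^n_{\ge0}$ contain one representative for each labeling of $X_i$ induced by a non-negative weight vector.
2. *(Separation)* For each $i$ such that $C_i$ is new or has just changed, let $u_i$ be a centerpoint of $C_i$.
3. *(Sampling)* For the same indices $i$, submit $T(X_i,u_i)$ to oracle $i$.
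4. *(Optimization)* Let $\hat x$ maximize $z$ over $\{x\in X: u_i\cdot x_i\le1\text{ for all }i\}$. Submit each $\hat x_i$ to oracle $i$.
5. If every $u_i$ labels $T(X_i,u_i)$ and $\hat x_i$ correctly, return $\hat x$.
6. For each $i$ for which this fails, choose one set mislabeled by $u_i$, and delete from $C_i$ all vectors that mislabel it. Go to Step 2.

**Theorem 2.** *If $X$ is down-closed, Algorithm 1 returns a $(1-\epsilon)$-approximate solution after at most $n^{O(1/\epsilon^2)}+O(mn^3)$ calls to each oracle. This holds for arbitrary non-negative real weights.*

The algorithm also provides a dual bound. Any weights consistent with the collected labels would have produced the same run, so the labels certify that $\mathrm{OPT}\le z(\hat x)/(1-\epsilon)$.

## 4 Classes of Known Constraints

**Precedence Constraints.** An inequality $x_j\le x_l$ makes item $l$ a prerequisite of item $j$. With an acyclic system of such constraints, every solution can still be built one item at a time. Nevertheless, no analogue of Theorem 2 holds.

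**Theorem 3.** *For all integers $D\ge2$ and $k\ge1$, there are 0-1 values and an acyclic system of precedence constraints on $n=(8Dk)^{4D}$ items such that, with $m=1$, every randomized algorithm for finding a feasible solution of value greater than $D^{-D}\,\mathrm{OPT}$ needs at least $\frac23e^{k/8}-1$ calls. In particular, every constant ratio requires $\exp(n^{\Omega(1)})$ calls, and ratio $n^{-1/25}$ cannot be attained with polynomially many.*

**General Boolean Constraints.** We describe kinds of constraints as in the classification theorems of Schaefer [17] and Khanna et al. [12]. Let $\Gamma$ be a finite set of non-empty Boolean relations. A *$\Gamma$-instance* is an instance of (1) with $m=1$ in which $X$ is defined by fixings $x_j=0$ or $x_j=1$ and by constraints $(x_{j_1},\dots,x_{j_r})\in R$ with $R\in\Gamma$. Variables may be repeated within a constraint.

A relation has *packing type* if it can be described by fixings, equalities $x_j=x_l$ and cover inequalities $\sum_{j\in S}x_j\le|S|-1$. These relations form the class known as $IS_{12}$ in Post's lattice [5].

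**Theorem 4.** *If every relation in $\Gamma$ has packing type, then $n^{O(1/\epsilon^2)}$ calls suffice to find a $(1-\epsilon)$-approximate solution of any $\Gamma$-instance. Otherwise, even for randomized algorithms, every constant ratio requires $\exp(n^{\Omega(1)})$ calls in the worst case, and there is $\delta>0$ such that ratio $n^{-\delta}$ cannot be attained with polynomially many calls.*

**The Test Problems of [15].** The knapsack problem is down-closed. So is the generalized assignment problem as formulated in [15], where jobs may remain unassigned. Theorem 2 applies to both, although the latter is APX-hard when running time is counted [4].

The college study plan problem has alternatives $x_j+x_l\le1$, corequisites $x_j=x_l$ and prerequisites. With only the first two kinds of rules, Theorems 1 and 4 show that the optimal exponent is $1/\epsilon^2$ up to logarithmic factors. With prerequisites, Theorem 3 applies, even when every prerequisite set consists of a single course.

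## 5 Conclusions

The known constraints of Problem (1) decide whether near-optimal solutions can be found with polynomially many oracle calls. Packing constraints always allow it, with an exponent that is essentially quadratic in $1/\epsilon$ in the worst case. For one unknown constraint, any relation that is not of packing type makes it impossible.

A factor $\log^7(1/\epsilon)$ separates the exponents in Theorems 1 and 2. Both results are asymptotic and have large constants, and we have not optimized the exponent for particular sets $X$. It also remains to be seen whether the certificates of Section 3.1 lead to a useful sampling strategy in practice.

## A Proofs

All our lower bounds use the following standard indistinguishability argument.

**Lemma 1.** *Let $m=1$, fix a reference labeling of $X$, and let $\bar w$ be random. Suppose that, for each $S\in X$, the true label differs from the reference label with probability at most $p$. Then an algorithm making at most $N$ calls returns a feasible solution whose reference label is "infeasible" with probability at most $(N+1)p$.*

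*Proof.* Fix the random choices of the algorithm and answer its queries with the reference labels. The queries and the output of this run do not depend on $\bar w$. With probability at least $1-(N+1)p$, their true labels all equal their reference labels. In that case the true run is the same, and its output is feasible only if the reference says so. ∎

The model of [15] also supplies an initial feasible and an initial infeasible solution. Each distribution below has a fixed solution that is always feasible and another that is infeasible with probability at least $1-p$. Supplying these, and conditioning on the latter event, only divides the bound of Lemma 1 by $1-p$.

### A.1 The Lower Bound for Packing Constraints

The weights in Theorem 1 come from the next lemma. It provides small scores, each depending on a small part of a set $E$, that all equal $1$ when $E$ is the whole ground set and nearly cancel when $E$ is at most half of it.

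**Lemma 2.** *Let $r\ge1$ and $Q\ge2$ be integers, and let $K=576r^6Q$. There are a finite set $P$, subsets $U_1,\dots,U_K$ of size $|P|/Q$, and functions $\varphi_\nu:2^{U_\nu}\to[-2r,2r]$ with $\varphi_\nu(U_\nu)=1$, such that*
$$\Big|\frac1K\sum_{\nu=1}^K\varphi_\nu(E\cap U_\nu)\Big|\le 4r\,4^{-r}\qquad\text{for all }E\subseteq P\text{ with }|E|\le|P|/2.$$

*Proof.* Put $D=2r$, $J=r^2$, $\Delta=576r^4$, $Y=[Q]^\Delta$ and $P=Y^J$. A *slab* is one of the $\Delta Q$ subsets of $Y$ obtained by fixing one coordinate. The indices $\nu$ are the $J\Delta Q=K$ pairs $(j,\xi)$, where $j\in[J]$ and $\xi$ is a slab. We set
$$U_{(j,\xi)}=\{(y_1,\dots,y_J)\in P: y_j\in\xi\}.$$

Let $\mu$ and $\mu_\xi$ be the uniform distributions on $Y$ and on $\xi$. Draw independent uniform slabs $\xi_1,\dots,\xi_J$. For $S\subseteq[J]$, let $M_S(E)$ be the measure of $E$ under the product distribution whose $j$-th factor is $\mu_{\xi_j}$ for $j\in S$ and $\mu$ otherwise. In particular, $M_\emptyset(E)=|E|/|P|$.

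*Step 1: mixed differences are small.* Fix $E$. For $T\subseteq[J]$, define
$$\alpha_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\mathbb E\big[M_S(E)^D\big].$$
We claim that
$$|\alpha_T|\le\big(D/\sqrt\Delta\big)^{|T|}=(12r)^{-|T|}. \tag{3}$$

For $f:Y\to\mathbb R$, let $(\Phi f)(\xi)=\int f\,d(\mu_\xi-\mu)$. Let $f_\ell$ be the conditional expectation of $f-\mathbb Ef$ given the $\ell$-th coordinate of $Y$. The functions $f_1,\dots,f_\Delta$ are projections of $f$ on mutually orthogonal subspaces of $L_2(\mu)$. Hence
$$\mathbb E_\xi\big[(\Phi f)(\xi)^2\big]=\frac1\Delta\sum_{\ell=1}^\Delta\|f_\ell\|_2^2\le\frac{\|f\|_2^2}{\Delta}.$$
Thus $\Phi$ has $L_2$ operator norm at most $\Delta^{-1/2}$, and its $s$-th tensor power has norm at most $\Delta^{-s/2}$.

View $E^D$ as a subset of $(Y^D)^J$. Then $\alpha_T$ is the expected measure of $E^D$ under the signed product measure whose $j$-th factor is $\mu_{\xi_j}^{\otimes D}-\mu^{\otimes D}$ for $j\in T$ and $\mu^{\otimes D}$ otherwise. Expand each signed factor by the telescoping identity
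$$\mu_\xi^{\otimes D}-\mu^{\otimes D}=\sum_{b=1}^D\mu_\xi^{\otimes(b-1)}\otimes(\mu_\xi-\mu)\otimes\mu^{\otimes(D-b)}.$$
This gives
$$\alpha_T=\sum_{\pi:T\to[D]}\mathbb E\prod_{b=1}^DF_{\pi,b},$$
where $F_{\pi,b}$ is the measure of $E$ under the product whose $j$-th factor is

- $\mu_{\xi_j}$, if $j\in T$ and $\pi(j)>b$;
- $\mu_{\xi_j}-\mu$, if $j\in T$ and $\pi(j)=b$;
- $\mu$, otherwise.

Note that $F_{\pi,b}$ depends only on the slabs with $\pi(j)\ge b$. Fix those with $\pi(j)>b$, and let $s=|\pi^{-1}(b)|$. Integrating the indicator of $E$ over the coordinates outside $\pi^{-1}(b)$ gives a function $f:Y^s\to[0,1]$ with $F_{\pi,b}=\Phi^{\otimes s}f$. Therefore the expectation of $|F_{\pi,b}|$ over the slabs with $\pi(j)=b$ is at most $\Delta^{-s/2}$.

Taking these expectations in the order $b=1,\dots,D$ yields $\mathbb E\prod_b|F_{\pi,b}|\le\Delta^{-|T|/2}$. There are $D^{|T|}$ maps $\pi$, which proves (3).

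*Step 2: extrapolation.* Let $\psi(h)$ be the average of $\mathbb E[M_S(E)^D]$ over the sets $S$ of size $h$. Let $\bar\alpha_s$ be the average of $\alpha_T$ over the sets $T$ of size $s$. Möbius inversion gives
$$\psi(h)=\sum_{s=0}^J\binom hs\bar\alpha_s,\qquad \bar\alpha_0=(|E|/|P|)^{2r}.$$

For $i\in[r]$, put
$$\lambda_i=2(-1)^{i+1}\binom{2r}{r+i}\Big/\binom{2r}{r},$$
so that $|\lambda_i|\le2$. If $f$ is a polynomial of degree less than $r$, the $2r$-th finite difference of $x\mapsto f(x^2)$ vanishes. This says that $\sum_{i=-r}^r(-1)^i\binom{2r}{r+i}f(i^2)=0$, or equivalently $\sum_{i=1}^r\lambda_if(i^2)=f(0)$. In particular,
$$\sum_i\lambda_i=1\qquad\text{and}\qquad\sum_i\lambda_i\binom{i^2}{s}=0\quad(1\le s<r).$$
For $s\ge r$ we have $\binom{i^2}s\le(er^2/s)^s\le(er)^s$. If $|E|\le|P|/2$, it follows from (3) that
$$\Big|\sum_{i=1}^r\lambda_i\psi(i^2)\Big|\le4^{-r}+2r\sum_{s\ge r}(e/12)^s\le\Big(1+\frac{8r}3\Big)4^{-r}\le4r\,4^{-r}. \tag{4}$$

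*Step 3: the scores.* For $\nu=(j,\xi)$ and $E'\subseteq U_\nu$, define
$$\varphi_\nu(E')=\sum_{i=1}^r\lambda_i\,\mathbb E\big[M_{S_i}(E')^D\ \big|\ \xi_j=\xi\big],$$
where $S_i$ is a uniform subset of $[J]$ of size $i^2$ containing $j$. Then $|\varphi_\nu|\le2r$.

The product distributions in this definition are supported on $U_\nu$. Hence $\varphi_\nu(U_\nu)=\sum_i\lambda_i=1$, and $M_{S_i}(E\cap U_\nu)=M_{S_i}(E)$. When $j$ is uniform, $S_i$ is uniform among all sets of size $i^2$. The average of $\varphi_\nu(E\cap U_\nu)$ over $\nu$ is therefore $\sum_i\lambda_i\psi(i^2)$, and (4) completes the proof. ∎

*Proof (Theorem 1).* Set
$$r=\lceil\log_2(1/\epsilon)\rceil,\qquad Q=\Big\lfloor\frac{1}{32\cdot576\,r^7\epsilon^2}\Big\rfloor,\qquad K=576r^6Q,\qquad b=\lfloor\epsilon K\rfloor+1.$$
For small $\epsilon$ we have $Q\ge1/\epsilon$, and consequently
$$\epsilon K<b\le2\epsilon K,\qquad K\le\frac1{32r\epsilon^2}. \tag{5}$$
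Take $P$, $U_\nu$ and $\varphi_\nu$ from Lemma 2. Let $q$ be the largest integer with $Kq^{|P|/Q}\le n$.

*The graph.* The vertices are the pairs $(\nu,\tau)$ with $\nu\in[K]$ and $\tau:U_\nu\to[q]$. Two vertices are adjacent if their functions differ at a common point. Pairwise consistent functions have a common extension to $P$. The stable sets are thus exactly the subsets of the sets
$$H_\sigma=\{(\nu,\sigma|_{U_\nu}):\nu\in[K]\},\qquad\sigma:P\to[q].$$
To reach exactly $n$ vertices, add vertices of weight zero adjacent to all others. They contribute only feasible singletons, and we ignore them.

*The weights.* Choose $\sigma^*:P\to[q]$ uniformly at random, and put
$$\omega(\nu,\tau)=1-\frac bK\,\varphi_\nu\big(\{y\in U_\nu:\tau(y)=\sigma^*(y)\}\big),\qquad\bar w=\frac{\omega}{K-b+1/2}.$$
Since $|\omega-1|\le4r\epsilon$, the weights $\bar w$ lie in $[0,1]$ for small $\epsilon$. Moreover, $\omega(H_{\sigma^*})=K-b$, so $\mathrm{OPT}=K$. By (5), every $(1-\epsilon)$-approximate solution has more than $K-b$ elements.

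*The labels.* In the reference labeling, a stable set is feasible exactly when it has at most $K-b$ elements. Fix a stable set $S$ and a function $\sigma$ with $S\subseteq H_\sigma$. Suppose that $\sigma$ and $\sigma^*$ coincide on at most half of $P$. A subset $S'\subseteq H_\sigma$ with $|S'|\ge K-b$ omits at most $b$ vertices of $H_\sigma$. Lemma 2, (5) and $4^{-r}\le\epsilon^2$ then give
$$\big|\omega(S')-|S'|\big|\le\frac bK\big(4r\,4^{-r}K+2rb\big)\le8r\epsilon^3K+8r\epsilon^2K\le\frac{\epsilon+1}4<\frac12.$$
Hence the subsets of $H_\sigma$ with more than $K-b$ elements are infeasible. Those with exactly $K-b$ elements are feasible, and so are all smaller ones. In particular, $S$ receives its reference label.

The probability that $\sigma$ and $\sigma^*$ coincide on more than half of $P$ is at most $p=2^{|P|}q^{-|P|/2}$. The numbers $|P|$, $K$ and $Q$ depend only on $\epsilon$, and $n<K(2q)^{|P|/Q}$. Thus $p=O_\epsilon(n^{-Q/2})$. By Lemma 1, at least $n^{Q/3}$ calls are needed for large $n$. Finally, $Q=\Theta(\epsilon^{-2}/\log^7(1/\epsilon))$. ∎

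### A.2 The Upper Bound for Packing Constraints

Proposition 1 concerns a set that cannot be made feasible for $u$ without losing much value. We show that the test set proves such a set infeasible for $w$.

*Proof (Proposition 1).* Suppose that $w(H)\le1$ and that the required subset does not exist. Then
$$u(H\setminus Z)>1\qquad\text{for all }Z\subseteq H\text{ with }v(Z)\le v(H)/k. \tag{6}$$
In particular, $u(H)>1$ and $v(H)>0$. The subsets of $H$ with at most $t$ elements belong to the test set and are feasible for $w$, so they are feasible for $u$. It follows that $|H|>t$.

*Step 1: decomposing $H$.* Let $G_1$ consist of the $4kd$ most valuable items of $H$. Every other item has value at most $v(H)/(4kd)$. Among these other items, let $G_2$ consist of the $d$ heaviest under $u$, and $Z_0$ of the next $d$ heaviest. Let $R$ consist of the remaining items of $H$ with $u_j>0$. Put
$$G=G_1\cup G_2,\qquad c=1-u(G),\qquad s=u(R)-c=u(H\setminus Z_0)-1.$$
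We have $|G|=t-d$. Since $|G\cup Z_0|=t$, we also have $c\ge u(Z_0)$.

Both $Z_0$ and $G_2$ have value at most $v(H)/(4k)$. Applying (6) to $Z_0\cup Z$ gives
$$u(Z)<s\qquad\text{for all }Z\subseteq G_2\cup R\text{ with }v(Z)\le\frac{3v(H)}{4k}. \tag{7}$$
In particular, $s>u(G_2)$, so $R\ne\emptyset$. Let $g=\max_{j\in R}u_j$. Then $u(G_2)\ge u(Z_0)\ge dg$.

Split $R$ greedily into parts, closing a part as soon as its value exceeds $v(H)/(2k)$. There are at most $2k$ parts, and (7) applies to each, so $u(R)<2ks$. Altogether,
$$c\ge dg,\qquad s>dg,\qquad s>\frac c{2k}. \tag{8}$$

Order $R$ by non-decreasing $u_j$, and let $L$ be the shortest prefix with $u(L)\ge(a+1)g$. It exists by (8), and $u(L)<(a+2)g\le dg$. Let $h=\max_{j\in L}u_j$.

In Steps 2 and 3 we show that (2) is valid on $V(u)$ for this $G$ and every $A\subseteq R\setminus L$ with $|A|=a$. Fix $\omega\in V(u)$ and put $c'=1-\omega(G)\ge0$. All subsets of $H$ belong to $\mathcal X$, so
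$$u(F)\le c\iff\omega(F)\le c'\qquad\text{for all }F\subseteq R. \tag{9}$$

*Step 2: exchanges.* Let $B,B'\subseteq R$ be disjoint, with $u(B')\le dg$. We claim that $\omega(B')>\omega(B)$ in each of the following cases:

- (i) $u(B)\le u(B')-g$;
- (ii) $u(B)\le u(B')-h$ and $u(L\setminus(B\cup B'))\ge g$.

In both cases $u(B)\le c$. Starting from $B$, scan the items of $R\setminus(B\cup B')$, those of $L$ last. Accept an item if the total $u$-weight remains at most $c$, and let $Z$ be the set of accepted items. Since $u(R\setminus B')>c$ by (8), some item is rejected. Hence $u(B\cup Z)>c-g$.

In case (ii), some item of $L$ is rejected. Otherwise an earlier item would have been rejected, leaving less than $g$ of free capacity, and items of total weight at least $g$ would have been accepted afterwards. In this case, therefore, $u(B\cup Z)>c-h$.

In either case, $u(B\cup Z)\le c<u(B'\cup Z)$. The claim follows from (9).

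*Step 3: validity of (2).* For $F\subseteq R$ and $0\le\theta<u(F)$, order $F$ by non-increasing $\omega_j/u_j$. Let $B(F,\theta)$ be the longest prefix of $u$-weight at most $\theta$. This prefix $B$ satisfies
$$u(B)>\theta-\max_{j\in F}u_j,\qquad\omega(B)\ge u(B)\,\frac{\omega(F)}{u(F)}.$$

Since $u(L)<s$, there is an inclusion-minimal set $F\subseteq R\setminus L$ with $u(F)>c$. It satisfies $u(F)\le c+g\le(1+1/d)c$ and $\omega(F)>c'$. Apply case (i) with $B'=L$ and $B=B(F,u(L)-g)$. We obtain
$$\frac{\omega(L)}{u(L)}\ge\frac{u(L)-2g}{u(L)}\cdot\frac{c'}{(1+1/d)c}\ge\Big(1-\frac2a\Big)\Big(1-\frac1d\Big)\frac{c'}c.$$

Now let $A\subseteq R\setminus L$ have $a$ elements, so that $ah\le u(A)\le ag$. The set $B=B(L,u(A)-h)$ satisfies $u(L\setminus B)\ge g$. Case (ii) with $B'=A$ gives
$$\omega(A)>\big(u(A)-2h\big)\frac{\omega(L)}{u(L)}\ge\Big(1-\frac2a\Big)^2\Big(1-\frac1d\Big)u(A)\frac{c'}c\ge\Big(1-\frac5a\Big)u(A)\frac{c'}c.$$
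Since $5/a=1/(5k)$, this is (2).

*Step 4: summation.* The test set contains certificates for all these inequalities, so they hold for $w$. Split $R\setminus L$ into groups of $a$ items, leaving fewer than $a$ items over. By (8) and $2a+1\le d/2$, the groups have total $u$-weight at least
$$c+s-(2a+1)g\ge c+\frac s2>\Big(1+\frac1{4k}\Big)c.$$
In particular, there is at least one group. Summing (2) over the groups, and using $w(G)\le1$, we get
$$w(R)>\Big(1-\frac1{5k}\Big)\Big(1+\frac1{4k}\Big)\big(1-w(G)\big)\ge1-w(G).$$
This contradicts $w(H)\le1$. ∎

Theorem 2 now follows by bounding the number of surrogates that can be refuted.

*Proof (Theorem 2).* Halfspaces in $\mathbb R^n$ have VC-dimension $n+1$. By the Sauer–Shelah lemma [14], initially
$$|C_i|\le\sum_{j\le n+1}\binom{2^n}{j}\le2^{(n+1)^2}.$$
The representative of the true labeling is never deleted.

In Step 6, the vectors that mislabel the chosen set form an open or closed halfspace containing $u_i$. Such a halfspace includes a closed halfspace containing $u_i$, so at least a fraction $1/(n+1)$ of $C_i$ is deleted. Thus $C_i$ changes at most $(n+1)^3$ times, and there are at most $1+m(n+1)^3$ iterations. Oracle $i$ receives at most $1+(n+1)^3$ test sets, plus one query per iteration. This proves the bound on the number of calls.

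At termination, $\hat x$ is feasible, because every $u_i$ accepts $\hat x_i$ and labels it correctly. Let $x^*$ be an optimal solution of (1). Proposition 1, with $w=\bar w_i$ and $H=x_i^*$, gives $S_i\subseteq x_i^*$ with $u_i(S_i)\le1$ and $v_i(S_i)\ge(1-\epsilon)v_i(x_i^*)$. Since $X$ is down-closed, $(S_1,\dots,S_m)$ is a candidate in Step 4. Hence $z(\hat x)\ge(1-\epsilon)\mathrm{OPT}$. ∎

### A.3 Precedence Constraints

For Theorem 3, we arrange that a solution which guesses a hidden string poorly must pay an almost constant weight for its prerequisites.

*Proof (Theorem 3).* Let $K=Dk$ and $\ell=\lceil4D\ln(8K)\rceil$. We first choose sets $A_1,\dots,A_{K^2}\subseteq[K]$, each of size at most $\ell$, such that
$$\text{every }B\subseteq[K]\text{ with }|B|\ge k/4\text{ is disjoint from fewer than }K\text{ of the }A_j. \tag{10}$$
Form each $A_j$ from $\ell$ independent uniform samples. It misses a fixed such $B$ with probability at most $(1-1/(4D))^\ell\le1/(8K)$. At least $K$ of the sets miss $B$ with probability at most
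$$\binom{K^2}{K}(8K)^{-K}\le(e/8)^K<2^{-K}.$$
A union bound over $B$ shows that (10) can be satisfied.

*The items.* There are three kinds.

- A *literal* is a pair $(i,b)\in[K]\times\{0,1\}$.
- A *guard* is a pair $(j,\tau)$ with $j\in[K^2]$ and $\tau:A_j\to\{0,1\}$. It is a prerequisite of the literal $(i,b)$ whenever $i\in A_j$ and $\tau(i)\ne b$.
- There is one *prize* for each ordered $D$-tuple of literals, repetitions allowed. These literals are its prerequisites.

Prizes have value $1$ and all other items have value $0$. The number of items is at most
$$2K+2K^2(8K)^{3D}+(2K)^D\le(8K)^{4D}.$$
We reach equality by adding unconstrained items of zero value and weight.

*The weights.* Choose $\sigma\in\{0,1\}^K$ uniformly at random, and call the literal $(i,b)$ *wrong* if $b\ne\sigma_i$. Every literal has weight $1/K$. Each of the $K^2$ guards $(j,\sigma|_{A_j})$ has weight $(1-1/D)/K^2$. All other items have weight zero.

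The $K$ correct literals require only guards of weight zero. Together with these guards and their $K^D$ prizes, they form a feasible solution. So $\mathrm{OPT}\ge K^D$, while a solution with at most $k$ literals has value at most $k^D\le D^{-D}\mathrm{OPT}$.

*The labels.* In the reference labeling, a solution is feasible exactly when it has at most $k$ literals. Such a solution is always truly feasible, since its weight is at most $k/K+1-1/D=1$.

Fix a solution with $s>k$ literals. Its number of wrong literals has mean $s/2$ and is a sum of at most $s$ independent 0-1 variables, one for each position used. By Hoeffding's inequality, it is less than $s/4$ with probability at most $e^{-s/8}\le e^{-k/8}$. Otherwise, by (10), the solution contains more than $K^2-K$ of the guards of positive weight. Its weight is then at least
$$\frac{k+1}K+\Big(1-\frac1D\Big)\Big(1-\frac1K\Big)=1+\frac1{DK}>1.$$
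Lemma 1 with $p=e^{-k/8}$ gives the stated bound.

For a constant ratio $\alpha$, fix $D$ with $D^{-D}<\alpha$ and let $k$ grow. Then $k=\Theta(n^{1/(4D)})$. For the last assertion, take $k=D^2$ and let $D$ grow. Then $n=(8D^3)^{4D}\le D^{24D}$, so $D^{-D}\le n^{-1/24}<n^{-1/25}$, whereas $e^{k/8}=n^{\Omega(D/\log D)}$. ∎

### A.4 The Dichotomy

For Theorem 4, we show that every relation that is not of packing type can express one of three hard binary constraints. This fact can also be read from Post's lattice, but we give a direct argument.

*Proof (Theorem 4).* Suppose first that all relations have packing type. Merge the variables linked by equalities, adding their values and weights, and eliminate the fixed variables. Only cover inequalities remain, so the resulting family is down-closed.

The residual capacity is unknown, but it is non-negative because the instance is feasible. If it is positive, divide the weights by it. If it is zero, replace every positive weight by $2$. In both cases, the oracle's answers are those of a non-negative weight vector with capacity $1$, and Theorem 2 applies. Restoring the value of the fixed variables preserves the ratio.

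*Extracting a binary constraint.* Suppose now that $R\in\Gamma$ does not have packing type. Project away its constant coordinates, and all but one coordinate of each class of identical coordinates. The result is not down-closed, since a non-empty down-closed relation is described by cover inequalities.

Among the projections of this relation that are not down-closed, let $R'$ have the least arity. It has no constant coordinate and no two identical coordinates, so its arity is at least $2$. Call $(y,j)$ a *violation* if $y\in R'$, $y_j=1$ and $y-e_j\notin R'$, where $e_j$ is the $j$-th unit vector. For a violation and any $l\ne j$, the projection omitting $l$ is down-closed. Therefore
$$\text{flipping coordinate }l\text{ of }y-e_j\text{ gives a tuple of }R'. \tag{11}$$

If some violation has $y_l=0$ for some $l$, fix the coordinates other than $j,l$ as in $y$. By (11), the resulting relation contains $10$ and $01$ but not $00$. It is $x_j+x_l=1$ or $x_j+x_l\ge1$.

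Otherwise every violation has $y=\mathbf 1$. Fix one, $(\mathbf 1,j)$. By (11), $\mathbf 1-e_j-e_l\in R'$ for all $l\ne j$. There are two cases.

- If $\mathbf 1-e_l\in R'$ for some $l$, fixing the coordinates other than $j,l$ to $1$ gives $x_l\le x_j$.
- If no $\mathbf 1-e_l$ belongs to $R'$, the arity is at least $3$, because $R'\ne\{00,11\}$. Choose distinct $l,l'\ne j$. As $(\mathbf 1-e_j-e_l,\,l')$ is not a violation, $\mathbf 1-e_j-e_l-e_{l'}\in R'$. Use one variable for coordinates $j$ and $l$, and fix the coordinates other than $j,l,l'$ to $1$. This gives $x_j\le x_{l'}$.

Thus one of the constraints $x\le x'$, $x+x'=1$ and $x+x'\ge1$ is expressed by a single copy of $R$, using fixings and auxiliary variables. In an instance built from that binary constraint, replace every occurrence by such a copy, with fresh auxiliary variables of zero value and weight. The new solutions project onto the old ones, preserving values and labels. The number of variables grows from $n$ to $O_\Gamma(n^2)$. It therefore suffices to prove the lower bounds for the three binary constraints.

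*Hardness.* Theorem 3 covers $x\le x'$. For the other two, take $K$ pairs of items of value zero and impose the constraint on each pair. Add one unconstrained item of value $1$ and weight $1$. In each pair, independently and uniformly, give one item weight $0$ and the other weight $1/K$.

Every solution without the valuable item is feasible, and $\mathrm{OPT}=1$. A fixed solution containing the valuable item is feasible with probability at most $2^{-K}$. Apply Lemma 1 with the reference labeling that accepts exactly the solutions without that item. It shows that finding any feasible solution of positive value requires $\Omega(2^K)$ calls. ∎
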